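# Closed-Form Quanta and the Small-Packet Speedup Factor of Deficit Round Robin Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deficit Round Robin (DRR) is controlled by one fixed number per flow and link, the quantum. We determine how much capacity this simplicity costs when hard end-to-end deadlines must be met. We consider arbitrary topologies with per-flow queues, fixed routes of at most $h$ links, sources that all obey leaky-bucket constraints, and sufficiently small packets. For $h\ge 11$, we give quanta in closed form with which DRR meets every set of deadlines that any scheduler can meet, once the capacities are multiplied by any factor above $e\ln h$. On a single link, any factor above 3 suffices. With unchanged capacities and utilization bounded away from one, DRR meets the deadlines within a factor $O(1+\ln h)$. Conversely, we construct schedulable networks on which every choice of quanta needs a capacity factor of $e\ln h-O(\ln\ln h)$. Our quanta are therefore asymptotically optimal in the worst case, including the constant $e$.

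## I. Introduction and Related Work

DRR [1] shares a link by visiting the queues in a cycle and granting each a fixed quantum per visit. It needs no timestamps, sorting or traffic reshaping. Its delay guarantees depend on the quanta, and it is not evident how to choose them when flows have very different deadlines.

Mukherjee, Kuri and Singh [2] studied this choice on one link. They relaxed a delay bound of Tabatabaee and Le Boudec [3], showed that the quanta satisfying the relaxed bound form a convex set, and optimized over that set. However, with $n$ flows the set can be empty on a link almost $n$ times faster than an optimal scheduler needs (Section IV-A). This leads to two questions, which we ask for whole networks:

- **Existence:** If some scheduler can meet the deadlines, how much extra capacity guarantees that suitable quanta exist, and what are they?
- **Optimality:** Could any other method of choosing quanta need less?

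We answer both for small packets. Let $\sigma_h$ be the worst-case factor by which capacities must grow for DRR to match the best scheduler on the same network, when routes have at most $h$ links. We prove

$$2\ln h<\sigma_h\le e\ln h\quad(h\ge 11),\qquad \sigma_h=e\ln h-O(\ln\ln h).$$

The factor does not depend on the number of flows, the size of the network or the spread of the deadlines. For a flow dominated by its burst $b_i$, with deadline $d_i$, our quantum is proportional to $b_i/d_i^{\,p}$, where $p=1+1/(\ln h-1)$.

Delay bounds for given quanta that exploit constraints on competing traffic appear in [3], [4] for one link and in [5] for networks. The fluid counterpart of DRR is Generalized Processor Sharing (GPS), analyzed by Parekh and Gallager [6] and by Burchard and Liebeherr [7]. Panagakis et al. [8] optimize GPS weights on one link. The closest work in aim is that of Andrews and Zhang [9], whose deadline-based protocol meets arbitrary end-to-end requirements within a logarithmic factor in a unit-packet model. We know of no earlier $O(\ln h)$ guarantee for fixed quanta or weights, and of no matching lower bound.

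Several of our tools are known. Comparison through extra speed follows [10]. Lemma 1 is a DRR counterpart of the GPS service curves in [6], [7]. Cyclic routes are handled by Cruz's time-stopping argument [11], and our worst-case traffic is staggered along the route as in [6]. The minimization that produces $e\ln h$ also occurs in Vovk and Wang's work on averaging p-values [12]. Lemma 6 is a finite form of the classical $1/e$ threshold for delay inequalities [13].

Section II describes the model. Section III defines the quanta and gives a per-link test for meeting the deadlines. Section IV bounds the capacity this test requires. Section V proves the lower bounds, and Section VI concludes.

## II. System Model

### A. System Setup

A network has finitely many links and flows. Link $\ell$ has capacity $c_\ell$ and carries a set $\mathcal F_\ell$ of $n_\ell\ge1$ flows. Each flow follows a fixed route of at most $h$ distinct links. The routes may create cyclic dependencies.

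In any closed interval of length $t$, flow $i$ injects at most $b_i+r_it$ data, where $b_i>0$ and $r_i\ge0$. Packets may have any size in $(0,L]$, and finitely many are injected in bounded time. A packet reaches the next link when its transmission ends. The network is initially empty.

### B. Scheduling: Deficit Round Robin

Each link keeps one FIFO queue per flow and visits the queues in a fixed cyclic order, as in [2], [3]. A visit to a nonempty queue adds the quantum $q_{i\ell}>0$ to its deficit. Head packets are then sent, and charged to the deficit, as long as they fit. The deficit is reset to zero if the queue empties, so it is below $L$ between visits.

Only transmissions take time. Arrivals at an instant are enqueued before the decisions at that instant. A *round* starts whenever the scheduler returns to the first queue. A flow is *backlogged* at a link while it has a packet waiting or in transmission there.

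### C. Delay Requirements and the Speedup Factor

Every packet of flow $i$ must leave its last link within $d_i>0$ of its injection, for all traffic allowed above. An instance is *schedulable* if some scheduler achieves this for some $L>0$. That scheduler may be centralized and may know the future.

The *speedup factor* $\sigma_h$ is the infimum of the numbers $\sigma$ with the following property. For every schedulable instance with routes of at most $h$ links, and all sufficiently small $L$, some quanta let DRR meet all deadlines with capacities $\sigma c_\ell$.

Table I lists the derived notation.

| Symbol | Definition |
|---|---|
| $b_{\min},\ d_{\min}$ | smallest burst and smallest deadline |
| $A_i(t)$ | $0$ for $t<d_i$, and $b_i+r_i(t-d_i)$ for $t\ge d_i$ |
| $\alpha_i(t)$ | $b_i+r_i(t+d_i)$ |
| $c_\ell^*$ | $\sup_{t>0}t^{-1}\sum_{i\in\mathcal F_\ell}A_i(t)$ |
| $R_\ell$ | $\sum_{i\in\mathcal F_\ell}r_i$ |
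| $B_\ell$ | $\sup_{t>0}t^{-1}\sum_{i\in\mathcal F_\ell:\,d_i\le t}b_i$ |

*Table I. Notation.*

## III. Choice of Quanta and Delay Analysis

Fix an exponent $p>1$ and let $\Lambda=p/(p-1)$. Define

$$w_i=\max_{t\ge d_i}\frac{A_i(t)}{t^p}=\frac{A_i(z_i)}{z_i^{\,p}},\qquad z_i=\max\Big\{d_i,\ \Lambda\Big(d_i-\frac{b_i}{r_i}\Big)\Big\},\tag{1}$$

with $z_i=d_i$ if $r_i=0$. The maximizer $z_i$ is found by differentiation. Taking $t=d_i$, and using $A_i(t)\le b_i+r_it$, gives

$$b_i\le w_id_i^{\,p}\le b_i+r_id_i.\tag{2}$$

Our quanta are proportional to $\phi_i=h^{p-1}w_i$. The aim is that each link serves about $\phi_it^p$ of flow $i$ in a backlog period of length $t$. Then $h$ links in series serve about $h\phi_i(t/h)^p=w_it^p\ge A_i(t)$, which is what the deadline requires.

Service can grow faster than linearly because rounds shorten as competing flows exhaust their bursts. The next lemma makes this precise.

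**Lemma 1 (Service at one link).** Consider a DRR link with capacity $c$ and quanta $q_j$. Let $\theta>0$ and $V(\tau)=(\tau/\theta)^p$. Suppose that, up to time $t$, each flow $j$ brings at most $\alpha_j(\tau)$ data to the link in any closed interval of length $\tau$. Suppose also that

$$\sum_j\Big(\min\{q_jV(\tau),\ \alpha_j(\tau)+q_j\}+L\Big)<c\tau\qquad\text{for all }\tau\ge\theta.\tag{3}$$

Then a flow $i$ backlogged throughout $(s,t]$ receives at least $q_i(V(t-s)-2)-L$ service in that interval.

*Proof.* See Appendix A. ∎

Condition (3) suggests the definitions

$$I_i(t)=\min\{\phi_it^p,\ \alpha_i(t)\},\qquad \hat c_\ell=\sup_{t>0}\frac1t\sum_{i\in\mathcal F_\ell}I_i(t).$$

The number $\hat c_\ell$ depends only on $h$, $p$ and the source parameters of the flows on link $\ell$.

**Theorem 1 (Per-link test).** Let $0<\varepsilon\le\frac12$ and $\theta=\varepsilon d_{\min}/(8h)$, and assume $L\le\varepsilon b_{\min}/(4h)$. Give flow $i$ the same quantum $q_i$ on all its links, with

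$$(1+\varepsilon)\phi_i\theta^p\le q_i\le(1+2\varepsilon)\phi_i\theta^p.\tag{4}$$

If $c_\ell\ge(1+3\varepsilon)\hat c_\ell+n_\ell L/\theta$ for every link, then DRR meets all end-to-end deadlines.

*Proof.* See Appendix B. ∎

Any value in the interval (4) may be used. In particular, the guarantee holds with integer quanta whenever $\varepsilon\phi_i\theta^p\ge1$ for all $i$.

## IV. Capacity Required by the Quanta

### A. A Necessary Condition for Every Scheduler

We begin with the classical single-link condition [14].

**Lemma 2.** In a schedulable instance, $c_\ell\ge c_\ell^*\ge B_\ell$ for every link.

*Proof.* Fix $t>0$. Starting at time 0, each flow with $d_i\le t$ can inject an amount arbitrarily close to $A_i(t)$ by time $t-d_i$. For $i\in\mathcal F_\ell$, all of it must cross link $\ell$ by time $t$. The second inequality follows from $A_i(t)\ge b_i$ for $t\ge d_i$. ∎

For example, take one link with negligible rates, $d_i=\gamma^i$ and $b_i=\gamma^i-\gamma^{i-1}$, where $\gamma>1$ and $1\le i\le n$. For small packets, priority in deadline order succeeds at capacity 1. The feasible set of [2] is nonempty only if

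$$c\ge\sum_i\frac{b_i+L}{d_i}>n\Big(1-\frac1\gamma\Big),$$

as the proof of Lemma 2 in [2] shows. Reserving a rate $b_i/d_i$ for each flow has the same cost. Such designs protect a flow even when the others violate their contracts. Our guarantee requires all sources to conform.

### B. Sufficient Capacity

**Lemma 3.** Let $\lambda=h^{1/\Lambda}$.

(a) If $\Lambda\ge2+1/\lambda$, then $\hat c_\ell\le\Lambda\lambda\,c_\ell^*$.

(b) If $0<\delta<1$ and $p=1+\ln(1+\delta)/\ln(h/\delta)$, then $\hat c_\ell\le(1+\delta)(R_\ell+\Lambda B_\ell)$.

*Proof.* Let $X\ge1$ be a random variable with $\Pr(X\ge x)=x^{-p}$ for $x\ge1$. Then $\mathbb EX=\Lambda$.

(a) We claim that $I_i(t)\le\mathbb E\,A_i(\lambda tX)$. Note that $\lambda^p=h^{p-1}$. If $\lambda t\le z_i$, monotonicity of $A_i$ gives

$$\mathbb E\,A_i(\lambda tX)\ge A_i(z_i)\,(\lambda t/z_i)^p=\phi_it^p.$$

If $\lambda t>z_i$, then $\lambda t>d_i$, and so $\Lambda\lambda t\ge2\lambda t+t\ge 2d_i+t$. Hence

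$$\mathbb E\,A_i(\lambda tX)=b_i+r_i(\Lambda\lambda t-d_i)\ge\alpha_i(t).$$

This proves the claim. Summing over $\mathcal F_\ell$ gives $\sum_iI_i(t)\le\mathbb E[c_\ell^*\lambda tX]=\Lambda\lambda c_\ell^*t$.

(b) Here $(h/\delta)^{p-1}=1+\delta$. If $d_i\le\delta t$, then $\alpha_i(t)\le b_i+(1+\delta)r_it$. If $d_i>\delta t$, then (2) gives

$$\phi_it^p\le(1+\delta)\Big[\frac{b_i}{\delta}\Big(\frac{\delta t}{d_i}\Big)^p+r_it\Big].$$

In both cases,

$$I_i(t)\le(1+\delta)\Big[r_it+\frac{b_i}{\delta}\Pr(d_i\le\delta tX)\Big].$$

Finally, $\sum_ib_i\Pr(d_i\le\delta tX)\le\mathbb E[B_\ell\,\delta tX]=\Lambda B_\ell\,\delta t$. ∎

The product $\Lambda h^{1/\Lambda}$ is smallest at $\Lambda=\ln h$, where it equals $e\ln h$. This gives the following rule.

**Algorithm 1: Closed-form quanta**

1. **Input:** $(b_i,r_i,d_i)$ for all flows, the hop bound $h$, and $\varepsilon\in(0,\frac12]$.
2. Set $\Lambda=\ln h$ if $h\ge11$, and $\Lambda=3$ otherwise.
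3. Set $p=\Lambda/(\Lambda-1)$ and $\theta=\varepsilon d_{\min}/(8h)$.
4. Compute $w_i$ from (1), and set $\phi_i=h^{p-1}w_i$.
5. **Return** any quanta satisfying (4).

**Theorem 2.** Let $h\ge11$ and $L\le\varepsilon b_{\min}/(4h)$. With the quanta of Algorithm 1, DRR meets all deadlines provided that every link satisfies

$$c_\ell\ \ge\ (1+3\varepsilon)\,(e\ln h)\,c_\ell^*+\frac{8h\,n_\ell L}{\varepsilon\,d_{\min}}.$$

For $h\le10$, the same holds with $3h^{1/3}$ in place of $e\ln h$. Consequently, $\sigma_h\le e\ln h$ for $h\ge11$, and $\sigma_h\le3h^{1/3}$ for $h\le10$.

*Proof.* Lemma 3(a) applies in both cases, since $\ln11>2+1/e$ and $3\ge2+h^{-1/3}$. Theorem 1 then gives the capacity condition. For the bounds on $\sigma_h$, use Lemma 2, choose $\varepsilon$ small, and then choose $L$ small. ∎

### C. Delays Without Extra Capacity

In Lemma 3(b), the logarithm multiplies only the burst term. We can therefore keep the capacities and relax the deadlines.

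**Theorem 3.** Consider a schedulable instance with $R_\ell\le(1-2\delta)c_\ell$ on every link, where $0<\delta\le\frac12$. For all sufficiently small $L$, there are quanta with which DRR, at the original capacities, delays each flow $i$ by at most $\kappa d_i$, where

$$\kappa=\frac{1+\delta}{\delta}\Big(1+\frac{\ln(h/\delta)}{\ln(1+\delta)}\Big)=O\Big(\frac{\ln(h/\delta)}{\delta^2}\Big).$$

*Proof.* Choose $p$ as in Lemma 3(b), so that $\kappa=(1+\delta)\Lambda/\delta$. Replacing each $d_i$ by $\kappa d_i$ divides $B_\ell$ by $\kappa$. By Lemmas 2 and 3(b), the modified instance has

$$\hat c_\ell\le(1+\delta)(1-2\delta)c_\ell+\delta c_\ell=(1-2\delta^2)c_\ell.$$

Apply Theorem 1 to it with $\varepsilon=\delta^2/2$ and $L$ small. ∎

## V. Optimality of the Quanta

We now allow the quanta and cyclic orders to differ between links and to depend on the entire network. We construct networks that a simple online scheduler handles, but on which all such choices need a logarithmic speedup.

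### A. A Network of Crossing Slices

Fix integers $G,K\ge2$ and a real $\gamma>1$, and let $\eta=1-1/\gamma$. The links are the $h^G$ points of $\{1,\dots,h\}^G$.

Each axis-parallel line carries a *slice* of $K$ flows, which traverse its $h$ links in increasing order. A slice has one flow of each *class* $k=1,\dots,K$, with deadline $\gamma^k$, burst $\eta\gamma^k$ and rate zero. Thus $G$ slices cross at each link, and there are $GKh^{G-1}$ flows. The network is feed-forward, because the coordinate sum increases along every route.

**Lemma 4.** With all capacities equal to $G$ and $L\le1/(h+1)$, an online scheduler meets all deadlines.

*Proof.* For each slice, simulate a non-preemptive server of rate 1 that gives priority to smaller classes. Classes $1,\dots,k$ inject at most $\gamma^k-1$ data in total. A class-$k$ packet injected at time $a$ therefore finishes in the simulation at a time $f\le a+\gamma^k-1+L$.

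Make this packet eligible at its $m$-th link at time $f+(m-1)L$. Each link sends eligible packets in order of eligibility. In an interval of length $\tau$, at most $\tau+L$ data per slice becomes eligible at a link, and so at most $G(\tau+L)$ in total.

At rate $G$, every packet is thus sent within $L$ of becoming eligible, and it reaches the next link on time. It is delivered by $f+hL\le a+\gamma^k$. ∎

For a flow $i$, a link $x$ on its route and $y>0$, define

$$T_{ix}(y)=\sum_j\min\Big\{b_j,\ y\,\frac{q_{jx}}{q_{ix}}\Big\},$$

where $j$ ranges over the flows at $x$ outside the slice of $i$. This is the competing data that can be sent while flow $i$ sends $y$. The next lemma shows that such delays can be made to add up along the route.

**Lemma 5.** Let all capacities equal $c$, and suppose that DRR meets the deadline of flow $i$ for some $L>0$. Then every set $E$ of $H\ge1$ links on its route satisfies

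$$\sum_{x\in E}T_{ix}(b_i/H)\le c\,d_i.\tag{5}$$

*Proof.* See Appendix C. ∎

### B. The Lower Bound

The constant $e$ comes from the following inequality.

**Lemma 6.** Let $m,\nu,K$ be positive integers with $K>\nu m$. Suppose that $Q_1,\dots,Q_K>0$ satisfy

$$\sum_{j=k-m}^{K}Q_j\le D\,Q_k\qquad\text{for }m<k\le K.$$

Then $D\ge(em)^{1-1/\nu}$.

*Proof.* See Appendix D. ∎

**Theorem 4.** The speedup factor satisfies:

(a) $\sigma_h\ge2+2\ln(h/2)$ for every $h\ge2$.

(b) $\sigma_h\ge e\ln h-O(\ln\ln h)$ as $h\to\infty$.

*Proof.* Suppose that DRR meets all deadlines in the network above with capacities $\sigma G$. By Lemma 4, it suffices to bound $\sigma$ from below. Dividing (5) by $b_i/H$ gives

$$\sum_{x\in E}U_{ix}\le HC,\qquad U_{ix}=\sum_j\min\Big\{H\frac{b_j}{b_i},\ \frac{q_{jx}}{q_{ix}}\Big\},\qquad C=\frac{\sigma G}{\eta}.\tag{6}$$

**Part (a).** Take $H=h$ and sum (6) over all flows. Some link $x$ then has $\sum_iU_{ix}\le GKC$, where $i$ ranges over its flows.

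Consider two flows at $x$ in different slices, whose classes differ by $z\ge1$. They contribute two terms to this sum. If both terms are ratios of quanta, they are reciprocal and add to at least 2. Otherwise one of them is at least $h\gamma^{-z}$. There are $G(G-1)(K-z)$ such unordered pairs, so

$$\sigma\ge\Big(1-\frac1G\Big)\,\eta\sum_{z=1}^{K-1}\Big(1-\frac zK\Big)\min\{2,\ h\gamma^{-z}\}.$$

This bounds $\sigma_h$ for all $G$, $K$ and $\gamma$. Let $G,K\to\infty$, and then let $\gamma\downarrow1$. Since $\eta/\ln\gamma\to1$,

$$\sigma_h\ge\int_0^\infty\min\{2,\ he^{-y}\}\,dy=2+2\ln(h/2).$$

**Part (b).** Let $\nu=\lceil\ln h\rceil$, and choose

$$G=\nu,\quad K=\nu^3,\quad\gamma=e^{1/\nu},\quad H=\Big\lfloor\frac h{\nu^4}\Big\rfloor,\quad m=\Big\lfloor\nu\ln\frac{H}{6\nu^3}\Big\rfloor.$$

For large $h$ we have $1\le m<\nu^2$ and $m/\nu=\ln h-O(\ln\ln h)$. We may assume $\sigma\le e\nu$. Since $\eta\ge1/(\nu+1)$, this gives

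$$C<6\nu^3\le H\gamma^{-m}.\tag{7}$$

Call a link $x$ *bad* for flow $i$ if $U_{ix}>C$. By (6), each flow has fewer than $H$ bad links. Fewer than $HGKh^{G-1}\le h^G$ links are therefore bad for some flow. Fix a link that is bad for none, and write $q_{g,k}$ for its quantum for the class-$k$ flow in direction $g$.

By (7), the minimum in $U_{ix}$ for a class-$k$ flow must equal the ratio of quanta whenever the other flow has class at least $k-m$. Hence

$$\sum_{g'\ne g}\ \sum_{j=k-m}^Kq_{g',j}\le C\,q_{g,k}\qquad(m<k\le K).$$

Summing over $g$ shows that $Q_k=\sum_gq_{g,k}$ satisfies the hypothesis of Lemma 6, with

$$D=\frac{C}{G-1}\le\sigma\,\frac{\nu(\nu+1)}{\nu-1}.$$

Therefore

$$\sigma\ge\frac{\nu-1}{\nu+1}\cdot\frac{em}{\nu}\cdot(em)^{-1/\nu}=e\ln h-O(\ln\ln h),$$

because $(em)^{-1/\nu}=1-O((\ln\nu)/\nu)$. ∎

**Remark.** Capacity and deadline enter (5) only through their product. The same lower bounds thus hold for the factor by which deadlines must be relaxed at unchanged capacities. For fixed $\delta$, the order $\ln h$ in Theorem 3 is optimal.

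Table II evaluates Theorems 2 and 4(a) for moderate route lengths.

| $h$ | 2 | 5 | 11 | 20 | 64 |
|---|---|---|---|---|---|
| Lower bound | 2 | 3.83 | 5.40 | 6.60 | 8.93 |
| Upper bound | 3.78 | 5.13 | 6.52 | 8.15 | 11.31 |

*Table II. Bounds on $\sigma_h$.*

## VI. Conclusion

For conforming leaky-bucket sources and small packets, per-flow DRR has speedup factor $e\ln h-O(\ln\ln h)$ relative to the best scheduler on the same network. Quanta given by a formula attain the leading term on every topology, and optimizing them over the whole network cannot improve that term. The exact value of $\sigma_h$ for fixed $h$ remains open, as does the optimal dependence on the packet size. We also have not maximized the sum of the quanta, which is the objective in [2].

## Appendix

### A. Proof of Lemma 1

For an interval $(s,s']$ within a busy period, let $N(s,s')$ be the number of rounds starting in it. Let $S_j(s,s')$ be the data of flow $j$ transmitted in it. The interval meets at most $N+1$ rounds and contains at least $N-1$ complete rounds. Deficits lie in $[0,L)$ between visits, so

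$$S_j(s,s')\le(N(s,s')+1)q_j+L.\tag{8}$$

If $j$ is backlogged throughout, its deficit is never reset, and

$$S_j(s,s')\ge(N(s,s')-1)q_j-L.\tag{9}$$

Let the busy period containing $t$ start at $t-\tau_0$. Put $v(\tau)=N(t-\tau,t)+1$ for $0\le\tau\le\tau_0$. By (9), it suffices to show that $v(\tau)>V(\tau)$ for all such $\tau$.

Suppose not. Since $v$ is left-continuous, there is a largest $\tau\le\tau_0$ with $v(\tau)\le V(\tau)$. Then $V(\tau)\ge1$, so $\tau\ge\theta$. By maximality,

$$N(t-\tau',t-\tau)=v(\tau')-v(\tau)\ge V(\tau')-V(\tau)\qquad(\tau\le\tau'\le\tau_0).\tag{10}$$

We claim that every flow $j$ satisfies

$$S_j(t-\tau,t)\le\min\{q_jV(\tau),\ \alpha_j(\tau)+q_j\}+L.\tag{11}$$

The bound $q_jV(\tau)+L$ follows from (8). It proves (11) unless $q_jV(\tau)>\alpha_j(\tau)$, which we now assume.

Let $t-\tau'$ be the start of the backlog period of $j$ containing $t-\tau$, with $\tau'=\tau$ if there is none. Then $\tau\le\tau'\le\tau_0$. All data of $j$ sent in $[t-\tau',t]$ arrived in that interval. By (9) and (10),

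$$S_j(t-\tau,t)\le\alpha_j(\tau')-q_j\big(V(\tau')-V(\tau)-1\big)+L.$$

The function $\alpha_j-q_jV$ is concave, positive at 0 and negative at $\tau$. It is therefore nonincreasing beyond $\tau$, and the right side is at most $\alpha_j(\tau)+q_j+L$. This proves (11).

The link is busy, so the left sides of (11) sum to $c\tau$. This contradicts (3). ∎

### B. Proof of Theorem 1

**Step 1: Condition (3) holds on every link.** If $\tau\le d_{\min}/h$, then (2) gives $\phi_j\tau^p\le w_jd_j^{\,p}\le\alpha_j(\tau)$. Thus $I_j(\tau)=\phi_j\tau^p$, and $q_jV(\tau)\le(1+2\varepsilon)I_j(\tau)$. Taking $\tau=\theta$ shows that

$$\sum_{j\in\mathcal F_\ell}q_j\le2\hat c_\ell\theta.$$

If $\tau>d_{\min}/h=8\theta/\varepsilon$, the minimum in (3) is at most $(1+2\varepsilon)I_j(\tau)+q_j$. In this range, $\sum_jq_j\le\varepsilon\hat c_\ell\tau/4$.

For all $\tau\ge\theta$, the left side of (3) is therefore at most

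$$\big(1+\tfrac94\varepsilon\big)\hat c_\ell\tau+n_\ell L\tau/\theta<c_\ell\tau.$$

**Step 2: Arrivals inside the network.** Suppose a deadline is missed. Let $t^*=a+d_i$ be the earliest missed deadline, belonging to a packet of flow $i$ injected at time $a$.

A packet of flow $j$ that reaches a link at time $t\le t^*$ was injected no earlier than $t-d_j$. Otherwise it would have missed an earlier deadline. The arrivals of $j$ at a link during $[s,t]$ were thus injected during $[s-d_j,t]$, and they total at most $\alpha_j(t-s)$. So Lemma 1 applies on every link up to time $t^*$.

**Step 3: Links in series.** Let flow $i$ have $k\le h$ links. Let $F_0(t)$ be its data injected strictly before $t$. Let $F_m(t)$ be the size of its packets that leave the $m$-th link strictly before $t$. For each $t\le t^*$ there is an $s\le t$ with

$$F_m(t)\ge F_{m-1}(s)+\big[q_iV(t-s)-2q_i-2L\big]^+.\tag{12}$$

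Indeed, if the flow is not backlogged at this link just before $t$, take $s=t$. Otherwise, let $s$ be the start of that backlog period, so that $F_m(s)=F_{m-1}(s)$. Apply Lemma 1 on $(s,t']$ and let $t'\uparrow t$. At most $L$ of the resulting service belongs to a packet that has not left before $t$, which gives (12).

Apply (12) backwards from $t_k=t^*$ to obtain $t_0\le\dots\le t_k$, and put $y=t^*-t_0$. By convexity, $\sum_m(t_m-t_{m-1})^p\ge h^{1-p}y^p$. With (4), this yields

$$F_k(t^*)\ge F_0(t_0)+\big[(1+\varepsilon)w_iy^p-2h(q_i+L)\big]^+.\tag{13}$$

**Step 4: The contradiction.** If $t_0>a$, then $F_0(t_0)$ already includes all data injected up to and including time $a$.

If $t_0\le a$, then $y\ge d_i$. By (2), (4) and the assumptions on $\theta$ and $L$,

$$2hq_i\le4w_i(h\theta)^p\le\tfrac\varepsilon2w_id_i^{\,p},\qquad 2hL\le\tfrac\varepsilon2b_i\le\tfrac\varepsilon2w_id_i^{\,p}.$$

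The bracket in (13) is then at least $w_iy^p\ge A_i(y)=b_i+r_i(a-t_0)$. This covers everything injected during $[t_0,a]$.

In both cases, $F_k(t^*)$ is at least the data injected up to and including time $a$. The flow is served in FIFO order, so the packet was delivered before $t^*$. This is a contradiction. ∎

### C. Proof of Lemma 5

For $x\in E$, call the flows at $x$ outside the slice of $i$ the *cross flows* of $x$. Only flow $i$ and these flows will inject data.

Two cross slices of the same $x$ share only the link $x$. Cross slices of different links of $E$ share no link, because they differ in the coordinate along which $i$ travels. We may therefore prescribe the cross traffic one link at a time along the route of $i$.

**Step 1: The traffic of flow $i$.** Choose $\xi>0$ with $(K+2)\xi\le\min\{L,b_{\min}\}$ and $H\xi\le b_i$. Put $u=\xi/c$ and $M=\lfloor b_i/(H\xi)\rfloor$.

Flow $i$ injects $HM$ packets of size $\xi$, numbered from 1, at a single instant. This instant is late enough for all injection times below to be positive. The packets leave each link at least $u$ apart. At any link after the first, they are therefore sent on arrival until cross traffic appears.

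Call packet $n$ *leading* at a point of the route if $n=1$, or if it passes that point at least $2u$ after packet $n-1$. A leading packet remains leading across a link outside $E$.

We prove the following claim. Suppose a leading packet $n\le HM-M+1$ reaches $x\in E$ at time $t$. Then the cross flows of $x$ can inject so that some packet $n'\in[n,n+M-1]$ is leading when it leaves $x$, and leaves no earlier than

$$t+\big(T_{ix}(M\xi)-GK\xi\big)/c.\tag{14}$$

**Step 2: The cross traffic.** Since packet $n$ is leading, link $x$ is idle at time $t_1=t-u/2$. Let $j_0$ be the first cross flow after $i$ in the cyclic order at $x$. We prescribe these arrivals at $x$:

1. A packet of $j_0$ of size $(K+1)\xi$ arrives at $t_1$. Its transmission starts at once.
2. In each cross slice, a class-$k$ packet of size $\xi$ arrives at $t_1+ku$, for $k=1,\dots,K$.
3. Halfway through each later transmission of a cross packet, another packet of size $\xi$ of the same flow $j$ arrives, unless it would take the total of $j$ above $b_j$.

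Within a slice, these arrivals are at least $u$ apart, and the long packet comes first. They are realized by injecting each packet exactly its upstream transmission time in advance, since no packet then waits at an upstream link. Each flow $j$ injects at most $b_j$, so all sources conform.

From the end of the long packet onward, each cross flow $j$ stays backlogged at $x$ until it has sent more than $b_j-\xi$.

**Step 3: The delay at $x$.** The deficit of $i$ is zero at $t_1$. Packet $n+M-1$ is therefore sent in the $v$-th subsequent visit to $i$, for some $v\ge M\xi/q_{ix}$.

By the choice of $j_0$, every cross flow completes $v$ visits before that visit begins. For $j_0$, we count the visit that sends the long packet. Each cross flow $j$ thus sends at least $\min\{b_j,vq_{jx}\}-\xi$. In total, at least $T_{ix}(M\xi)-GK\xi$ cross data is sent between $t_1$ and the start of packet $n+M-1$.

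Consider the last cross packet sent before packet $n+M-1$, and let $n'$ be the first packet of flow $i$ sent after it. Then $n\le n'\le n+M-1$. Packet $n'$ is leading on departure, because a cross packet separates it from its predecessor. It follows all the cross data just counted and takes time $u$ itself, which proves (14).

**Step 4: Summation.** Start with $n=1$ and apply the claim at the $H$ links of $E$ in order. The index grows by at most $M-1$ at each link, so it stays in the permitted range. All packets of flow $i$ were injected together, so one of them has delay at least

$$\frac1c\sum_{x\in E}\big(T_{ix}(M\xi)-GK\xi\big).$$

This is at most $d_i$. As $\xi\to0$ we have $M\xi\to b_i/H$, and continuity of $T_{ix}$ gives (5). ∎

### D. Proof of Lemma 6

Let $W_k=\sum_{j=k}^KQ_j$, with $W_{K+1}=0$. The hypothesis becomes

$$W_{k+1}\le W_k-W_{k-m}/D\qquad(m<k\le K).\tag{15}$$

Define $y_0=0$ and $y_{n+1}=(m/D)e^{y_n}$. We show by induction on $n$ that

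$$W_{k+1}\le e^{-y_n/m}\,W_k\qquad(nm<k\le K).\tag{16}$$

This is clear for $n=0$. If it holds for $n$ and $k>(n+1)m$, then $m$ applications give $W_{k-m}\ge e^{y_n}W_k$. By (15),

$$W_{k+1}\le(1-e^{y_n}/D)\,W_k\le e^{-y_{n+1}/m}\,W_k,$$

which completes the induction.

Since $K>\nu m$, inequality (16) with $n=\nu-1$ gives $W_{K-m}\ge e^{y_{\nu-1}}W_K$. Inequality (15) with $k=K$ gives $W_{K-m}\le DW_K$. Hence $y_{\nu-1}\le\ln D$.

On the other hand, $e^z\ge1+z$ implies $y_{n+1}\ge y_n+\ln(em/D)$. Therefore $(\nu-1)\ln(em/D)\le\ln D$, which is equivalent to $D\ge(em)^{1-1/\nu}$. ∎
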